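# The Asymptotic Optimal Partition of a Semidefinite Program and Its Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hasfura-Buenaga, Holder and Stuart proved that the optimal partition of a continuous, strictly feasible, time-dependent linear program is eventually constant when the minors of its data do not oscillate. They asked what becomes of this result in semidefinite programming, and we give an answer. For matrices of order $n$, suppose that the data are continuous, that a complementary optimal pair exists at all large times, and that no integer polynomial in the data of degree at most $n^5\beta$ oscillates. Here $\beta<2^{n(n+1)/2}$ is an explicit binomial coefficient. Then the three subspaces of the optimal partition eventually have constant dimensions, and they converge. For data rational in $t$ the error is $O(t^{-1/\beta})$.

In the worst case, neither the degree nor the reciprocal of the exponent can be reduced below $2^{n^{2-o(1)}}$. For the exponent we show this with strictly feasible, strictly complementary programs whose data are polynomials of unrestricted degree. A reciprocal exponent of $2^{\Omega(n^{3/2})}$ occurs even with fixed constraint matrices and affine costs and right-hand sides.

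**Key Words:** Asymptotic Semidefinite Programming, Optimal Partition, Resultants, Puiseux Series, Rate of Convergence

## 1 Introduction

When the data of an optimization model move with time, one would like to know whether the structure of its solutions settles down, and how quickly. As in [11], we say that a quantity *stabilizes* if it is constant from some time onward.

Jeroslow [13] showed that a linear program with data rational in $t$ has an optimal basis that stabilizes, provided that it is eventually solvable. Hasfura-Buenaga, Holder and Stuart [11] replaced the basis by the optimal partition and enlarged the class of data. Their main theorem states that the partition stabilizes if the data are continuous, the primal and dual are strictly feasible, and each minor of the data is eventually constant or free of roots. They left the extension to semidefinite programming open.

We study the pair

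$$SP(t)\quad \min\{\langle C(t),X\rangle : \langle A_i(t),X\rangle=b_i(t),\ i=1,\dots,m,\ X\succeq0\},$$

$$SD(t)\quad \max\Big\{b(t)^Ty : S=C(t)-\sum_i y_iA_i(t)\succeq0\Big\},$$

in which the matrices are real and symmetric of order $n\ge2$. A *complementary pair* consists of feasible $X$ and $S$ with $XS=0$. It is *strictly complementary* if $X+S\succ0$.

**Assumption 1** *A complementary pair exists for all sufficiently large $t$.*

This is weaker than strict feasibility of both programs, and it makes every pair of optimal solutions complementary. Let $\mathcal B(t)$ be the sum of the column spaces of the optimal $X$, let $\mathcal N(t)$ be the corresponding sum for $S$, and let $\mathcal T(t)=(\mathcal B(t)+\mathcal N(t))^\perp$. These mutually orthogonal subspaces form the *optimal partition* [10, 14]. A linear program is the case of diagonal data. There $\mathcal B(t)$ and $\mathcal N(t)$ are the coordinate subspaces indexed by the usual partition, and $\mathcal T(t)=0$.

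Parametric analysis of this partition was begun by Goldfarb and Scheinberg [10] and continued in [15]. The closest results on stabilization are the following two. Hauenstein, Mohammad-Nezhad, Tang and Terlaky [12] prove that the dimensions change finitely often if the programs are strictly feasible and only the cost moves, along a line. Bellon, Henrion, Kungurtsev and Mareček [4] allow polynomial data and prove that there are finitely many irregular times under a nonsingularity hypothesis. More generally, if no polynomial in the data *of any degree* oscillates, the dimensions stabilize by the Tarski–Seidenberg theorem, and we claim no novelty for that observation.

Rates have been studied mostly for a fixed program. Sturm [20] proved Hölder error bounds with exponent at least $2^{1-n}$. Basu and Mohammad-Nezhad [2] proved that the central path converges with exponent at least $2^{-O(m+n^2)}$, and they discuss an example with exponent about $2^{-n}$. The algebraic degree of semidefinite programming can be $2^{\Omega(n^2)}$ [8, 16], but a large degree does not by itself force slow convergence.

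Put

$$\nu=\frac{n(n+1)}2,\qquad \beta=\binom{\nu}{\min\{m,\lfloor\nu/2\rfloor\}}<2^\nu,$$

and let $\theta(t)$ list the entries of the data. Our replacement for the hypothesis on minors is the following.

**Assumption 2** *The function $\theta(t)$ is continuous for large $t$. If $f$ is an integer polynomial of degree at most $n^5\beta$, then $f(\theta(t))$ is either zero for all large $t$ or nonzero for all large $t$.*

Rational data satisfy this assumption, as do data built from real constants and $t$ by arithmetic, exponentials and logarithms.

Under Assumptions 1 and 2 we show that the dimensions of the partition stabilize and that its subspaces converge. For rational data the error is $O(t^{-1/\beta})$, whatever the degrees of the data. These upper bounds use classical elimination theory. The principal new ingredient is a construction showing that they are nearly optimal. For an absolute constant $c$ and all large $n$, we find polynomial data for which the error is at least $(1-o(1))t^{-1/\rho}$, where

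$$\log_2\rho\ \ge\ n^2e^{-c\sqrt{\log n}}. \tag{1}$$

A modification shows that Assumption 2 must reach a degree of this size. We know of no earlier example in which $\log\rho$ grows like a power of $n$ greater than the first. The factor $e^{-c\sqrt{\log n}}$ is a gap that we do not close.

Section 2 establishes the limiting partition and recovers the theorem of [11]. Section 3 bounds the rate, Section 4 contains the constructions, and Section 5 lists open questions.

We write $\langle X,S\rangle=\operatorname{tr}(XS)$, use $\|\cdot\|$ for the spectral norm, and let $\Pi_{\mathcal B}(t)$, $\Pi_{\mathcal T}(t)$ and $\Pi_{\mathcal N}(t)$ be the orthogonal projectors onto the three subspaces. We use the standard fact that a semialgebraic function of one variable is given by a convergent, algebraic Puiseux series near $0^+$ and near $+\infty$ (see [6] for background).

## 2 The Asymptotic Optimal Partition

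This section shows that the optimal partition has a limit. An example explains why a limit is the right conclusion, and why minors no longer suffice.

**Example 1** Minimize $\langle C(t),X\rangle$ subject to $\operatorname{tr}X=1$ and $X\succeq0$, where $C(t)=(1,\phi(t))^T(1,\phi(t))$. Then $\mathcal N(t)$ is spanned by $(1,\phi(t))$, and $\mathcal B(t)$ is its orthogonal complement. For $\phi(t)=t$ the subspaces converge but never become constant. For $\phi(t)=3+\sin t$ they do not converge, although every minor of the array with rows $(1,0,1)$ and $(1,2\phi,\phi^2)$, which holds the constraint and cost coefficients, is constant or free of roots.

Assumptions 1 and 2 are in force through Theorem 1. Among the minors of the $m\times\nu$ coefficient matrix of the primal equations, choose an eventually nonzero one, $\delta$, of largest size $r$. Take $\delta=1$ if $r=0$. For large $t$ the corresponding $r$ equations imply the others, and their matrices $A_i$ span all the $A_i$. We discard the other equations and note that $\binom\nu r\le\beta$.

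By Cramer's rule, the primal equations have the general solution $\delta^{-1}(E_0+\sum_{k=1}^{\nu-r}x_kE_k)$. The entries of the $E_k$ are integer polynomials in $\theta$ of degree at most $r$. For $\mu>0$ put

$$X=\delta^{-1}\Big(E_0+\sum_kx_kE_k\Big)+\mu I,\qquad S=C+\mu I-\sum_{i=1}^r y_iA_i,$$

and consider the $\nu$ equations

$$\delta\,(XS+SX-2\mu I)=0 \tag{2}$$

in the $\nu$ unknowns $(x,y)$. They describe an infeasible central path [17], in the symmetric form of [1]. The first lemma collects its familiar properties.

**Lemma 1** *For large $t$ and every $\mu>0$, system (2) has a unique solution with $X,S\succ0$. Its Jacobian is nonsingular there, and the solution $(X(t,\mu),S(t,\mu))$ is continuous. As $\mu\downarrow0$ it converges to a complementary pair $(X^*(t),S^*(t))$ with column spaces $\mathcal B(t)$ and $\mathcal N(t)$.*

**Proof:** Let $(\bar X,\bar S)$ be any complementary pair. Then $\bar X+\mu I$ and $\bar S+\mu I$ are strictly feasible for the shifted equations. A strictly feasible primal-dual pair has a unique positive definite feasible point with $XS=\mu I$ [14, Chapter 3]. For $X\succ0$ the map $H\mapsto XH+HX$ is invertible, so this condition is equivalent to (2).

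For the same reason, a null vector of the Jacobian satisfies $dS=-\mu X^{-1}\,dX\,X^{-1}$. Since $\langle dX,dS\rangle=0$, it vanishes. Continuity follows from uniqueness and the implicit function theorem.

Expanding $\langle X-\bar X-\mu I,\ S-\bar S-\mu I\rangle=0$ and dividing by $\mu$ gives

$$\langle X^{-1},\bar X\rangle+\langle S^{-1},\bar S\rangle+\operatorname{tr}(X+S)=n+n\mu+\operatorname{tr}(\bar X+\bar S).$$

For fixed $t$ the path is therefore bounded as $\mu\downarrow0$. It is semialgebraic, so it converges, necessarily to a complementary pair. The identity also gives $\bar X\preceq\kappa X$ and $\bar S\preceq\kappa S$ with $\kappa$ independent of $\mu\le1$. Hence the column spaces of the limit contain those of $\bar X$ and $\bar S$. ■

The limit need not be continuous in $t$, so we control it through an equation that also holds for $\mu>0$. We need the multihomogeneous resultant [9, Chapters 3, 8 and 13]. Let $F_0$ be a form of bidegree $(n,n)$, and let $F_1,\dots,F_\nu$ be forms of bidegree $(1,1)$, on $\mathbb P^{\nu-r}\times\mathbb P^r$. There is an integer polynomial $\operatorname{Res}$ in their coefficients that vanishes exactly when they have a common complex zero. It has degree $\binom\nu r$ in the coefficients of $F_0$, and degree $n\binom\nu r$ in those of each other form.

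In the next two lemmas, $g$ is a homogeneous integer polynomial of degree at most $n$ in the entries of a symmetric matrix. We let $\gamma(t,\mu)$ be either $g(\delta X(t,\mu))$ or $g(S(t,\mu))$, and we let $\gamma^*(t)$ be its limit as $\mu\downarrow0$.

**Lemma 2** *There is an integer polynomial $P(\theta,\mu,w)$, of degree at most $n^5\beta$ in $\theta$ and at most $\beta$ in $w$, with the following property. For large $t$, the polynomial $P(\theta(t),0,\cdot)$ is not zero, and $P(\theta(t),\mu,\gamma(t,\mu))=0$ for all $\mu>0$.*

**Proof:** We perturb the resultant in the manner of Canny [7]. Homogenize the equations (2) to forms $f_1,\dots,f_\nu$ of bidegree $(1,1)$. Homogenize $g(\delta X)-w$, or $g(S)-w$, to a form $f_0$ of bidegree $(n,n)$. Add an independent indeterminate to every coefficient of $f_1,\dots,f_\nu$, call these indeterminates $U=(U_1,\dots,U_K)$, and let $R(\theta,\mu,w,U)$ be the resultant.

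The degree of $R$ in $w$ is at most $\beta$. The coefficients of $f_0$ have degree at most $n\nu$ in $\theta$, and those of the other forms have degree at most $\nu+1$. Since $\nu+1\le n^2$, the degree of $R$ in $\theta$ is at most $n\nu(\nu+2)\beta\le n^5\beta$.

For no value of $\theta$ does $R$ vanish identically in $(\mu,w,U)$. Indeed, choose $\mu$ and $w$ with $f_0\neq0$. The zero set of $f_0$ has dimension $\nu-1$, so $\nu$ generic hyperplane sections in the Segre embedding have no common point on it.

Write $R=\sum R_{\alpha,i}(\theta,w)U^\alpha\mu^i$. Let $(\alpha,i)$ be lexicographically least such that $R_{\alpha,i}(\theta(t),\cdot)$ is not eventually the zero polynomial. By Assumption 2 it is nonzero for all large $t$, while all earlier terms vanish. Put

$$P=\sum_{j\ge i}R_{\alpha,j}\,\mu^{j-i}.$$

Fix a large $t$ and a $\mu>0$. By Lemma 1 and the implicit function theorem, the solution of (2) persists for small $U$. Thus $R(\theta(t),\mu,w(U),U)=0$ for a function $w(U)$ that tends to $\gamma(t,\mu)$ as $U\to0$. Set $U_k=s^{L^{K-k}}$ with $L>\deg R$. Then $U^\alpha$ has strictly the lowest order in $s$ among the surviving monomials in $U$. Dividing by $U^\alpha\mu^i$ and letting $s\downarrow0$ completes the proof. ■

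**Lemma 3** *There is a $T$ such that either $\gamma^*$ vanishes on $[T,\infty)$, or $|\gamma^*|$ is bounded away from zero and infinity on each compact subinterval of $[T,\infty)$.*

**Proof:** Choose $T$ so that Lemmas 1 and 2 apply and each coefficient of $P(\theta(t),0,\cdot)$ is identically zero or free of roots on $[T,\infty)$. On a compact subinterval $J$ there is an $a>0$ such that all nonzero roots $w$ satisfy $a<|w|<1/a$. By compactness, $P(\theta(t),\mu,\pm a)\ne0$ on $J\times[0,\mu_0]$ for some $\mu_0>0$.

The continuous function $|\gamma|$ therefore avoids $a$ on the connected set $J\times(0,\mu_0]$. Also, $\gamma^*(t)$ is a root of $P(\theta(t),0,\cdot)$. If $|\gamma|<a$ throughout, then $\gamma^*=0$ on $J$. Otherwise $a<|\gamma^*|<1/a$ on $J$. Since $J$ was arbitrary, the lemma follows. ■

These lemmas give the semidefinite form of the stabilization theorem.

**Theorem 1** *Under Assumptions 1 and 2, the dimensions of $\mathcal B(t)$, $\mathcal T(t)$ and $\mathcal N(t)$ stabilize. Their orthogonal projectors are continuous for large $t$ and converge as $t\to\infty$.*

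**Proof:** Let $e_j(X)$ be the sum of the principal minors of order $j$, with $e_0=1$. The rank of $X\succeq0$ is the largest $j$ with $e_j(X)\ne0$. Lemma 3, applied to $e_1,\dots,e_n$, shows that the ranks of $X^*(t)$ and $S^*(t)$ stabilize. So do the three dimensions.

Let $d$ be the eventual rank of $X^*(t)$. We may suppose that $d>0$. By the Cayley–Hamilton theorem, the projector onto the column space of a rank $d$ matrix $X\succeq0$ is

$$\frac{q(X)}{e_d(X)},\qquad q(X)=\sum_{j=1}^d(-1)^{j-1}e_{d-j}(X)X^j. \tag{3}$$

Let $t_k\to t$, with $t$ large. Lemma 3 for $e_1$ bounds $X^*(t_k)$ and $S^*(t_k)$, and Lemma 3 for $e_d$ keeps $e_d(X^*(t_k))$ away from zero. The data are continuous and the retained $A_i(t)$ are independent. Hence every limit point is a complementary pair at time $t$ whose primal part has rank $d$, and so has column space $\mathcal B(t)$. By (3), $\Pi_{\mathcal B}(t_k)\to\Pi_{\mathcal B}(t)$.

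For a rational number $a/b$, apply Lemma 3 to $g=b\,q_{ij}-a\,e_d$. It shows that the $(i,j)$ entry of $\Pi_{\mathcal B}(t)$ equals $a/b$ either for all large $t$ or for no large $t$. This entry is bounded and continuous, so no rational number lies strictly between its lower and upper limits. Hence it converges. The same argument applies to $\Pi_{\mathcal N}$, and $\Pi_{\mathcal T}=I-\Pi_{\mathcal B}-\Pi_{\mathcal N}$. ■

**Definition 1** *Under Assumptions 1 and 2, the **asymptotic optimal partition** is the orthogonal decomposition of $\mathbb R^n$ given by the limits $\bar\Pi_{\mathcal B}$, $\bar\Pi_{\mathcal T}$ and $\bar\Pi_{\mathcal N}$ of the three projectors.*

A continuously moving coordinate subspace is constant, so for diagonal data Theorem 1 says that the partition itself stabilizes. In that case only minors are needed. The next statement contains Theorem 1 of [11] and requires neither continuity nor strict feasibility. It is implicit in the oriented matroid view of linear programming [5].

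**Proposition 1** *Suppose that $\min\{c(t)^Tx:A(t)x=b(t),\ x\ge0\}$ is solvable for large $t$, and that the sign, in $\{-,0,+\}$, of each minor of $[A\ b]$ and $[A^T\ c]$ stabilizes. Then the optimal partition stabilizes.*

**Proof:** One set of rows is a row basis of $A(t)$ for all large $t$, and we discard the others. By Cramer's rule, the signs determine which bases are primal and dual feasible, as well as the supports of their dual slacks. Thus one basis is optimal for all large $t$, with a fixed slack support $\sigma$. The optimal set is $\{x\ge0:Ax=b,\ x_\sigma=0\}$. The variables that can be positive on it are those in the supports of its vertices and extreme rays. These are the basic feasible solutions and nonnegative circuits that avoid $\sigma$, and their supports are again determined by the signs. ■

## 3 Analytic Properties of the Asymptotic Optimal Partition

Because the semidefinite partition need not reach its limit, we ask how fast it approaches it. Fractional powers appear even for rational data.

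**Example 2** Maximize $y$ subject to $\begin{pmatrix}1&y\\y&1/t\end{pmatrix}\succeq0$. Then $\mathcal N(t)$ is spanned by $(1,t^{-1/2})$.

The degree in $w$ of the polynomial in Lemma 2 limits the denominators that can occur.

**Theorem 2** *If the data are rational functions of $t$ and Assumption 1 holds, then each of the three projectors differs from its limit by $O(t^{-1/\beta})$. The implied constant depends on the data.*

**Proof:** Assumption 2 holds, and $X^*(t)$ is semialgebraic. Its entries are thus algebraic Puiseux series in $1/t$, and they generate a finite extension $E$ of $\mathbb R(t)$. By the primitive element theorem, $E$ is generated by $\gamma^*=g(\delta X^*)$ for some integer linear form $g$. Lemma 2 shows that $\gamma^*$ has degree at most $\beta$ over $\mathbb R(t)$.

Let $\rho$ be the least common denominator of the exponents of $\gamma^*$. Multiplying $t^{-1/\rho}$ by the $\rho$th roots of unity produces $\rho$ distinct conjugates, so $\rho\le\beta$. By (3), the entries of $\Pi_{\mathcal B}$ lie in $E$. They are bounded, so they are convergent power series in $t^{-1/\rho}$. This proves the estimate for $\Pi_{\mathcal B}$. The proof for $\Pi_{\mathcal N}$ is the same, and the estimate for $\Pi_{\mathcal T}$ follows. ■

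## 4 Programs That Converge Slowly

Stacking copies of Example 2 extracts one root for each new diagonal block, which gives only $\rho=2^{O(n)}$. To approach Theorem 2, many roots must share the same rows. Subsection 4.1 fits $\Omega(n^{3/2})$ successive cube roots into a program with fixed $A_i$. Subsection 4.2 lets the $A_i$ move and reaches $n^{2-o(1)}$ roots.

Let $u$ and $u'$ be two vectors of $N$ variables. For a polynomial $f$ we write $f=f(u)$, $f'=f(u')$ and $\Delta f=f'-f$; a prime never denotes a derivative. With $s_j=u_j^2$, we have the identity

$$(\Delta u_j)^4+3(\Delta s_j)^2=4\,\Delta u_j\,\Delta(u_j^3). \tag{4}$$

A *block* is a pair $(M,Y)$ of matrices of polynomials in $u$, where $M$ is $p\times q$ and $Y$ is symmetric of order $p$. Its *size* is $p+q$, and its *gap* is

$$\operatorname{tr}\big[(Y+Y')\,\Delta M\,\Delta M^T\big].$$

The next lemma places a primal and a dual matrix side by side, as is done in self-dual embeddings [14].

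**Lemma 4** *Given blocks of total size $n_0$, there are symmetric polynomial matrices $\Gamma(u)$ and $\Gamma^\sharp(u)$ of order $2n_0$, over the same coefficient field, with the following properties.*

1. *$\Gamma(u)\Gamma^\sharp(u)=0$, and $\langle\Gamma(u),\Gamma^\sharp(u')\rangle$ is the sum of the gaps.*
2. *If every $Y(u)\succeq0$, both matrices are positive semidefinite. If every $Y(u)\succ0$, their sum is positive definite.*
3. *Suppose that one block consists of scalars $M=w$ and $Y>0$. If positive multiples of $\Gamma^\sharp(u)$ and $\Gamma(u)$ form a complementary pair $(X,S)$ of a program, then a fixed entry of $\Pi_{\mathcal N}$ equals $w/(1+w^2)$.*

**Proof:** For each block put

$$V=\begin{bmatrix}I\\M\end{bmatrix}\begin{bmatrix}I&M^T\end{bmatrix},\qquad Z=\begin{bmatrix}-M^T\\I\end{bmatrix}Y\begin{bmatrix}-M&I\end{bmatrix}.$$

Then $VZ=0$ and $\langle V,Z'\rangle=\operatorname{tr}(Y'\Delta M\Delta M^T)$. If $Y\succ0$, the ranks of $V$ and $Z$ are $q$ and $p$. Let $\Gamma$ be the direct sum of the matrices $V\oplus Z$, and let $\Gamma^\sharp$ be the direct sum of the matrices $Z\oplus V$. This gives (1) and (2) of the lemma.

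For the last claim, consider the two coordinates in which $\Gamma$ carries the matrix $V$ of the scalar block. There $(1,w)\in\mathcal N$ and $(-w,1)\in\mathcal B$, so on this plane $\Pi_{\mathcal N}$ is the projector onto $(1,w)$. ■

Both constructions lead to a perturbed chain of cube roots.

**Lemma 5** *Let $p_1,\dots,p_N$ be polynomials with rational coefficients, and put $z_0=1$. The equations*

$$z_j^3-z_{j-1}+\zeta\,p_j(\zeta,z)=0,\qquad j=1,\dots,N,$$

*have a real analytic solution near $\zeta=0$ with $z_j(0)=1$. Its coordinates are algebraic over $\mathbb Q(\zeta)$.*

**Proof:** At $\zeta=0$ and $z=(1,\dots,1)$, the Jacobian is triangular with diagonal entries 3. The implicit function theorem gives the solution. It is a nonsingular zero of a square polynomial system over $\mathbb Q(\zeta)$, and is therefore algebraic. ■

The order of a program can be increased by replacing $C$ with $C\oplus I$ and each $A_i$ with $A_i\oplus0$. This adds fixed coordinates to $\mathcal N$ and preserves strict feasibility and strict complementarity.

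### 4.1 Fixed Constraint Matrices

**Theorem 3** *Let $k\ge1$, $n\ge16k^2$ and $\rho=3^{k^3}$. There is a program of order $n$ satisfying Assumption 1, with constant $A_i$ and with $b(t)$ and $C(t)$ affine in $t$, such that*

$$\|\Pi_{\mathcal N}(t)-\bar\Pi_{\mathcal N}\|\ge(1-o(1))\,t^{-1/\rho}.$$

**Proof:** Put $N=k^3$ and divide the variables into $k^2$ groups of $k$ consecutive variables. Write $i\prec j$ if $i<j$ and the two indices lie in the same group. Label the groups by pairs $(a,b)\in\{1,\dots,k\}^2$, and denote the variables of a group, in order, by $u^{ab}_1,\dots,u^{ab}_k$. We use three blocks.

In the first block, the $2k^2$ rows of $M$ are indexed by unit vectors $e_{ai}$ and $f_{ab}$, and its $k^2$ columns by pairs $(b,j)$. In column $(b,j)$, row $f_{ab}$ contains $u_j^{ab}$, and row $e_{ai}$ contains

$$u_i^{ab}u_j^{ab}\ \text{ if } i<j,\qquad \tfrac12(u_j^{ab})^2\ \text{ if } i=j,\qquad 0\ \text{ if } i>j.$$

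All other entries vanish. Let $Y=\sum_{a,i}v_{ai}v_{ai}^T$, where $v_{ai}=e_{ai}-\sum_bu_i^{ab}f_{ab}$. With superscripts omitted, the $(b,j)$ entry of $(v'_{ai})^T\Delta M$ is $u_j\Delta u_i$, $-\frac12(\Delta u_j)^2$ or $-u_i'\Delta u_j$ in the three cases. Half the gap is therefore

$$\tfrac14\sum_j(\Delta u_j)^4+\sum_{i\prec j}(s_j+s_j')(\Delta u_i)^2.$$

The second block has $Y=I$, and its $M$ is $k^2\times(k+1)$. The row belonging to a group lists the $k$ quantities $s_j/2$ of that group, followed by $(\sum s_j)/\sqrt2$. Half its gap is

$$\tfrac34\sum_j(\Delta s_j)^2+\sum_{i\prec j}\Delta s_i\,\Delta s_j.$$

The third block is $(u_N,1)$. The total size is $4k^2+k+3\le8k^2$, and every $Y$ is positive semidefinite.

Now use (4) and the identity $(s_j+s_j')(\Delta u_i)^2+\Delta s_i\Delta s_j=2\Delta u_i\,\Delta(u_is_j)$. The sum of the gaps is $2\Delta u^T\Delta\Phi$, where

$$\Phi_j=u_j^3+2u_j\sum_{l\succ j}u_l^2-u_{j-1}+u_{j+1},\qquad u_0=0,\quad u_{N+1}=u_N.$$

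The linear terms contribute exactly $(\Delta u_N)^2$ to $\Delta u^T\Delta\Phi$, which accounts for the third block.

Consider the system $\Phi(u)=(t,0,\dots,0)$. Substitute $u_j=t^{3^{-j}}z_j$ and $\zeta=t^{-1/\rho}$, and divide equation $j$ by $t^{3^{1-j}}$. The result has the form in Lemma 5, so there is a solution with $u_j(t)\sim t^{3^{-j}}$. Write $\Gamma_t$ and $\Gamma_t^\sharp$ for the matrices of Lemma 4 at this solution. For large $\tau$ and $t$,

$$\langle\Gamma_\tau,\Gamma_t^\sharp\rangle=2\,(u_1(\tau)-u_1(t))(\tau-t).$$

Let $A_1,\dots,A_m$ be a basis of the space of finite sums $\sum_l\lambda_l\Gamma_{t_l}$ in which the $t_l$ are large and $\sum\lambda_l=\sum\lambda_lt_l=0$. The inner product of such a sum with $\Gamma_t^\sharp$ is $2\sum_l\lambda_lu_1(t_l)(t_l-t)$. Hence $b_i(t)=\langle A_i,\Gamma_t^\sharp\rangle$ is affine in $t$.

Let $C(t)$ be the affine function that agrees with $\Gamma_t$ at two fixed large times. Then $C(t)-\Gamma_t$ is in the span of the $A_i$, so $(\Gamma_t^\sharp,\Gamma_t)$ is a complementary pair. By Lemma 4, one entry of $\Pi_{\mathcal N}(t)$ is $u_N/(1+u_N^2)\sim t^{-1/\rho}$, and its limit is zero. ■

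### 4.2 Allowing the Constraint Matrices to Move

Above, a group of $k$ roots occupied $k^2$ entries of $M$. We now give it only $2k$ entries. The resulting interference is cancelled by a block that carries many independent products. Its layout is the Ruzsa–Szemerédi construction [18], which is also the usual way of isolating scalar products inside a matrix product.

**Lemma 6** *Let $\Lambda\subseteq\{1,\dots,R\}$ contain no nontrivial three-term arithmetic progression. Given at most $R|\Lambda|$ triples $(f,g,\chi)$ of polynomials, there is a block of size $6R$ whose gap is the sum, over the triples, of*

$$\tfrac34(\Delta f)^2+\tfrac34(\Delta g)^2-(\chi+\chi')\,\Delta f\,\Delta g.$$

*Its $Y$ has diagonal entries $3/8$, and every other entry is zero or of the form $-\chi/2$.*

**Proof:** Assign distinct pairs $(a,\lambda)\in\{1,\dots,R\}\times\Lambda$ to the triples. Let $M$ be $4R\times2R$. In column $a+\lambda$, place $f$ in row $a$ and $g$ in row $R+a+2\lambda$. Place $-\chi/2$ in the two positions of $Y$ that join these rows. No position is used twice, and the unspecified entries are zero.

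If rows $a$ and $R+a+2\lambda$ both have an entry in column $a+\lambda_1$, then $\lambda_1+\lambda_2=2\lambda$ for some $\lambda_1,\lambda_2\in\Lambda$. This forces $\lambda_1=\lambda$. The corresponding entry of $\Delta M\Delta M^T$ is therefore $\Delta f\,\Delta g$, and the formula follows. ■

Behrend [3] proved that $\Lambda$ can be chosen with $|\Lambda|\ge Re^{-O(\sqrt{\log R})}$. The last step of the next proof uses algebraic conjugates to obtain a program over a smaller field. Scheiderer [19] used conjugates in a related way to construct rational sums of squares without rational representations.

**Theorem 4** *There is a constant $c$ such that, for every large $n$, some program of order $n$ with data in $\mathbb Z[t]$ has the following properties. For large $t$ the primal and dual are strictly feasible and have a strictly complementary pair. Moreover,*

$$\|\Pi_{\mathcal N}(t)-\bar\Pi_{\mathcal N}\|\ge(1-o(1))\,t^{-1/\rho}$$

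*for an integer $\rho$ satisfying (1).*

**Proof:** Let $R=\lfloor n/22\rfloor$, take Behrend's set $\Lambda$, and put

$$k=\big\lfloor\sqrt{R|\Lambda|/5}\big\rfloor,\qquad N=k^2,\qquad\rho=3^N.$$

Then (1) holds. We work over $K=\mathbb Q(t)$, with $\varepsilon=1/t$, $\eta_0=1$, and $\eta_j=\varepsilon^{4^j}$ for $j\ge1$. Divide the $N$ variables into $k$ groups of $k$ consecutive variables, define $\prec$ as before, and put

$$h_j=\sum_{i\prec j}u_i,\qquad\tau_j=\sum_{l\succ j}u_l.$$

*The blocks.* The first block has a $2k\times k$ matrix $M$, with two rows for each group. In these rows the $k$ columns are $(s_j/2+h_ju_j,\ u_j)^T$, as $j$ runs through the group. The matrix $Y$ is block diagonal. If $p$ is the sum of the variables of a group, the part of $Y$ for that group is

$$\begin{pmatrix}1&-p\\-p&p^2+\eta_N^{10}\end{pmatrix}\succ0.$$

Since $p=h_j+u_j+\tau_j$, index $j$ contributes $Q_j^2+\eta_N^{10}(\Delta u_j)^2$ to $\operatorname{tr}(Y'\Delta M\Delta M^T)$, where

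$$Q_j=-\tfrac12(\Delta u_j)^2+u_j\Delta h_j-\tau_j'\Delta u_j.$$

We drop the subscript $j$ for the moment. From $(\Delta u)^2=\Delta s-2u\Delta u=2u'\Delta u-\Delta s$ and $u\Delta u=\Delta s-u'\Delta u$, we obtain

$$\begin{aligned}Q^2={}&\tfrac14(\Delta u)^4+\big[u^2(\Delta h)^2+2u^2\Delta h\Delta u-u\,\Delta h\Delta s\big]\\&+\big[2\tau'u'\Delta h\Delta u-2\tau'\Delta h\Delta s+\tau'(\tau'+2u')(\Delta u)^2-\tau'\Delta u\Delta s\big].\end{aligned}$$

Add the same expression with the two points interchanged. The gap of the first block is then

$$\sum_j\Big[\tfrac12(\Delta u_j)^4+2\eta_N^{10}(\Delta u_j)^2\Big]+\sum(\chi+\chi')\,\Delta f\,\Delta g,$$

where the last sum contains the following five triples for each $j$, with $\eta=\eta_j$.

| $f$ | $g$ | $\chi$ |
|---|---|---|
| $\eta^2h$ | $\eta^2h$ | $u^2/\eta^4$ |
| $\eta^2h$ | $\eta^5u$ | $2u(u+\tau)/\eta^7$ |
| $\eta^2h$ | $s$ | $-(u+2\tau)/\eta^2$ |
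| $\eta^5u$ | $\eta^5u$ | $\tau(\tau+2u)/\eta^{10}$ |
| $\eta^5u$ | $s$ | $-\tau/\eta^5$ |

The second block is given by Lemma 6 for these $5N$ triples. The third is the scalar block $(w,\eta_N^{18})$ with $w=u_N/\eta_N^4$. The matrices of Lemma 4 have order $2(3k+6R+2)\le n$.

The terms involving $\chi$ cancel. By (4), the sum of the gaps is

$$\sum_j\big[2\Delta u_j\Delta(u_j^3)+2\omega_j(\Delta u_j)^2+3\eta_j^4(\Delta h_j)^2\big],$$

where each $\omega_j\in\mathbb Q[\varepsilon]$ is divisible by $\eta_j^{10}$. Put $\kappa_j=\eta_j^{12}/\eta_{j-1}^4$, which is a positive power of $\varepsilon$. With $u_0=\varepsilon$ and $u_{N+1}=0$, define

$$\Phi_j=u_j^3-\kappa_ju_{j-1}+\kappa_{j+1}u_{j+1}+\omega_ju_j+\tfrac32\sum_{l\succ j}\eta_l^4h_l.$$

Since $\Delta u_0=0$, the terms involving the $\kappa_j$ cancel in $\Delta u^T\Delta\Phi$. We have proved the polynomial identity

$$\langle\Gamma(u),\Gamma^\sharp(u')\rangle=2\,(u'-u)^T\big(\Phi(u')-\Phi(u)\big)\quad\text{over }K. \tag{5}$$

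*A root of $\Phi$.* Substitute $u_j=\eta_j^4\varepsilon^{3^{-j}}z_j$. The first two terms of $\Phi_j$ become

$$\eta_j^{12}\varepsilon^{3^{1-j}}(z_j^3-z_{j-1}).$$

The exponent of $\varepsilon$ here is at most $12\cdot4^j+1$, while in every other term it is at least $14\cdot4^j$. All exponents are multiples of $1/\rho$. Lemma 5, with $\zeta=\varepsilon^{1/\rho}$, therefore gives a root $u(t)$ of $\Phi$ that is algebraic over $K$ and satisfies $z_j\to1$. In particular, $w\sim t^{-1/\rho}$.

At this root $u_j=O(\eta_j^4)$ and $\tau_j=O(\eta_j^{16})$, so every $\chi$ in the table tends to zero. All three matrices $Y$ are thus positive definite for large $t$. From now on $\Gamma$ and $\Gamma^\sharp$ are evaluated at this root.

*The program.* Let $\xi_1,\dots,\xi_d$ be a basis of $E=K(u_1,\dots,u_N)$ over $K$. Write

$$\Gamma=\sum_i\xi_i\Gamma_i,\qquad\Gamma^\sharp=\sum_i\xi_i\Gamma_i^\sharp,$$

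with coefficient matrices over $K$. Each $K$-embedding $\sigma$ of $E$ into an algebraic closure carries $u$ to a root of $\Phi$. By (5), for any two embeddings $\sigma$ and $\tilde\sigma$,

$$\sum_{i,l}\sigma(\xi_i)\,\tilde\sigma(\xi_l)\,\langle\Gamma_i,\Gamma_l^\sharp\rangle=0.$$

The extension is separable, so the $d\times d$ matrix $(\sigma(\xi_i))$ is invertible. Hence every $\langle\Gamma_i,\Gamma_l^\sharp\rangle$ vanishes, and $\Gamma^\sharp$ is orthogonal to the $K$-span $W$ of the $\Gamma_i$.

Since $\operatorname{tr}\Gamma>0$, we can choose $C\in W$ with trace one. Let $A_1,\dots,A_{m-1}$ be a basis of the matrices in $W$ with trace zero. Multiply all these matrices by an eventually positive polynomial so that their entries lie in $\mathbb Z[t]$. Finally, put $A_m=I$ and $b=(0,\dots,0,1)$.

A multiple of $I$ is strictly primal feasible, and a sufficiently negative $y_m$ gives a strictly feasible dual point. The matrix $X=\Gamma^\sharp/\operatorname{tr}\Gamma^\sharp$ is primal feasible. The matrix $S=(\operatorname{tr}C/\operatorname{tr}\Gamma)\,\Gamma$ is dual feasible, because $S-C$ has trace zero and lies in the $E$-span of $W$. By Lemma 4 this pair is strictly complementary, and one entry of $\Pi_{\mathcal N}(t)$ is $w/(1+w^2)\sim t^{-1/\rho}$. ■

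The same programs show that Assumption 2 cannot be confined to low degrees, even if one asks only that the dimensions stabilize.

**Corollary 1** *For every large $n$ there are an integer $\rho$ satisfying (1), with a suitable absolute constant $c$, and a program of order $n$ with the following properties. Assumption 1 holds, the data are analytic for large $t$, and every real polynomial in the data of degree less than $\rho$ is eventually zero or eventually nonzero. Nevertheless, $\dim\mathcal N(t)$ does not stabilize.*

**Proof:** Take the program of order $n-1$ from Theorem 4, and number the two coordinates used in the last part of Lemma 4 as 1 and 2. Put

$$v(t)=w(t)-e^{-t}\sin^2t.$$

Append to the dual slack the diagonal entry $S_{12}-v(t)S_{11}$, which is affine in $y$.

Every optimal $S$ of the original program annihilates $(-w,1,0,\dots,0)$, so its new entry is $(w-v)S_{11}\ge0$. The dual optimal vectors $y$ are therefore unchanged, and appending a zero to an optimal $X$ gives a complementary pair. Some optimal $S$ has $S_{11}>0$. Thus $\mathcal N(t)$ gains one dimension exactly when $\sin t\neq0$.

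A polynomial of degree less than $\rho$ in the new data is a polynomial $f(t,v)$ of degree less than $\rho$ in $v$. The functions $t^aw^b$, for integers $a\ge0$ and $0\le b<\rho$, have distinct growth exponents $a-b/\rho$. If $f$ is not the zero polynomial, then $f(t,w(t))$ is asymptotic to a nonzero multiple of a power of $t$. The same is true of $f(t,v(t))$, since the difference is exponentially small. ■

## 5 Conclusions and Directions for Further Research

The stabilization theorem of [11] extends to semidefinite programs once constancy of the partition is read as constancy of its dimensions and convergence of its subspaces. Under Assumption 1, it suffices that the data be continuous and that integer polynomials of degree at most $n^5\beta$ not oscillate. For rational data the error is $O(t^{-1/\beta})$. In the worst case over programs of order $n$, both the necessary degree and the reciprocal exponent lie between $2^{n^{2-o(1)}}$ and $2^{O(n^2)}$.

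Several questions remain.

- Is the worst reciprocal exponent $2^{\Theta(n^2)}$? Our only loss beyond a constant factor in its logarithm is in Lemma 6, and by Roth's theorem a better choice of $\Lambda$ cannot remove it.
- Theorem 4 places no bound on the degree of the data. For fixed $A_i$ and affine $b$ and $C$, our bounds are $2^{\Omega(n^{3/2})}$ and $2^{O(n^2)}$, and we do not know which is nearer the truth.
- The center solution of a linear program inherits the smoothness of its data under the hypotheses of [11]. It would be useful to know the least degree in Assumption 2 that gives the same conclusion for $X^*(t)$.
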